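# Energy Limits of Cooperative Relay Networks with Sleep Modes

Claude

*Autonomous unpublished manuscript*

Abstract—**A source reaches a destination through $M$ parallel relays over Gaussian channels with known gains. Each relay pays for transmitting, for staying awake and for waking up. We ask for the least total energy per bit over all long codes and all sleep policies, including policies that react to received signals symbol by symbol. For rates up to one bit per channel use, we determine this energy within a universal constant factor. The factor does not depend on $M$, the gains, the circuit powers or the wake-up costs. The answer is given by one monotone scalar condition, and a threshold rule with one of three simple schemes attains it. At higher rates the same schemes remain within a constant factor in energy if a constant factor of rate is given up. We also determine, up to constants, the largest possible gain from signal-dependent sleeping. Finally, for a fixed active set under independent Rayleigh fading, we give a polynomial-time selection algorithm within a constant factor of the optimum over all codes. These last two results also assume rates up to one bit per channel use.**

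## I. Introduction

Cooperation lowers the energy that a network radiates, but every cooperating node runs a radio circuit. Whether cooperation saves energy overall is therefore a basic question in green communications [1], [2]. Wu, Shroff and Niu [3] brought sleep modes into this question. They fixed a decode-and-forward beamforming protocol and studied which relay nodes (RNs) should sleep, under fast and slow mode transitions. Their optimum is the best use of one protocol. It does not tell us how much energy the network needs.

The same topology is known in information theory as the diamond network [4]. Niesen and Diggavi [5] approximated its capacity within a factor of 14 for identical RNs, and within $O(\log^4 M)$ for $M$ arbitrary RNs. Chern and Özgür [6] obtained an additive gap of $O(\log M)$, and [7] bounds the fraction of capacity retained by a few RNs. Bounds on the energy per bit appear in [8] and, for two RNs with asynchronous traffic, in [9]. These works charge only for radiated energy. Circuit power is known to favor bursty transmission [10], and Kramer [11] observed that the mode of a relay can itself carry information.

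In this paper, we charge for transmission, circuits and wake-ups, and we optimize over all codes and sleep policies. The main difficulty is the lower bound. The awake set can change in every slot, it can depend on the message and the noise, and its changes can be used for signaling. We are not aware of an earlier approximation for this problem that is uniform in the number of RNs.

We make three contributions. First, for rates up to one bit per channel use, we give an explicit quantity $\Gamma$ such that the minimum energy per nat lies between $\Gamma/10$ and $35\Gamma$. Arbitrary rates are covered at the price of a constant factor in rate. Second, for rates in the same range and independent Rayleigh fading, we solve the slow transition problem within a constant factor of the best code. Third, we show that the protocol of [3] can lose a factor of order $M$, and we find how short a wake-up must be for signal-dependent sleeping to gain more than a constant.

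Section II gives the model. Sections III and IV treat fast and slow mode transition. Section V evaluates the consequences, and Section VI concludes. The longer proofs are in the appendices.

## II. System model

A source $s$ communicates with a destination $d$ through the RNs $\mathcal M=\{1,\dots,M\}$. There is no direct link, and there are no links between RNs. The complex gains into and out of RN $i$ are $g_i$ and $h_i$, and all nodes know them. We write $a_i=|g_i|^2>0$ and $b_i=|h_i|^2>0$. Rates are in nats per slot, where a slot is one complex channel use. For any quantities $z_i$, we write $z(\mathcal S)=\sum_{i\in\mathcal S}z_i$.

### A. Communication process

Let $S_{i,t}=1$ if RN $i$ is awake in slot $t$, and $S_{i,t}=0$ otherwise, with $S_{i,0}=0$. The source sends $X_t$. RN $i$ sends $X_{i,t}$, which must be zero while it sleeps. The received signals are

$$Y_{i,t}=S_{i,t}(g_iX_t+Z_{i,t}),\qquad Y_t=\sum_i h_iX_{i,t}+Z_t,$$

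where the noises are independent $\mathcal{CN}(0,1)$ variables.

A code of length $n$ and rate $R$ carries a message $W$ that is uniform on $\lceil e^{nR}\rceil$ values. All nodes share a random variable $Q$, independent of the message and the noises. The input $X_t$ is any function of $(W,Q,Y^{t-1})$. The pair $(S_{i,t},X_{i,t})$ is any function of $(Q,Y_i^{t-1},Y^{t-1})$. The destination decodes from $(Q,Y^n)$.

This model permits full-duplex RNs and free feedback from $d$. Our schemes use neither, so the results also hold for half-duplex networks without feedback. We call a code *scheduled* if its modes $S_{i,t}$ depend on $Q$ only.

### B. Energy consumption model

RN $i$ spends $c_i\ge0$ in each awake slot and $w_i\ge0$ on each wake-up. As in [3], the circuits of $s$ and $d$ are always on and are not counted. The energy of a code is

$$\mathcal E=\mathbb E\sum_{t=1}^n\Big[|X_t|^2+\sum_i\big(|X_{i,t}|^2+c_iS_{i,t}+w_i(S_{i,t}-S_{i,t-1})^+\big)\Big].$$

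If a transition lasts $\tau$ slots at full circuit power, then $w_i=\tau c_i$.

## III. Fast Mode Transition

Here the gains are fixed during a codeword, and modes may change in any slot.

### A. Problem formulation

Let $E^*(R)$ be the infimum of $\limsup\mathcal E/(nR)$ over sequences of rate-$R$ codes with $n\to\infty$ and vanishing error probability. Let $E^{\rm s}(R)$ be the same infimum over scheduled codes. Both are nondecreasing in $R$, since idle slots are free.

Fix a trial energy $\gamma>0$ and put

$$x_i=a_i\gamma,\qquad y_i=b_i\gamma,\qquad \Lambda(z)=\max\{1,\ln(1+z)\},\qquad L=\max\{1,\ln(4/R)\}.$$

The *value* of RN $i$ is

$$v_i(\gamma)=\min\{1,x_i\}\min\{1,y_i\}=\min\{1,x_i,y_i,x_iy_i\}.\tag{1}$$

Its *listening cost*, *sending cost* and *effective cost* are

$$\alpha_i=\frac{c_i}{\Lambda(x_i)},\qquad \beta_i=\min\Big\{\frac{c_i}{\Lambda(y_i)},\ \frac{c_i+w_i}{L}\Big\},\qquad \kappa_i=\max\{\alpha_i,\beta_i\}.\tag{2}$$

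The RNs worth waking form the set $\mathcal H(\gamma)=\{i:\kappa_i\le\gamma v_i\}$. Define

$$\Gamma=\min\Big\{\gamma>0:\ \sum_{i\in\mathcal H(\gamma)}v_i(\gamma)\ge1\Big\}.\tag{3}$$

The sum is nondecreasing and right-continuous in $\gamma$, and it runs from $0$ to $M$. Hence the minimum exists. Define $\mathcal H^{\rm s}$ and $\Gamma^{\rm s}$ in the same way, with $\beta_i=c_i/\Lambda(y_i)$. We will use the following consequence of (1):

$$v_i(\mu\gamma)\ge\min\{1,\mu v_i(\gamma)\}\qquad(\mu\ge1).\tag{4}$$

Our main result is the following.

**Proposition 1.** *For every network and every $R>0$, with $\rho=\max\{1,2R\}$,*

$$\frac{\Gamma}{10}\le E^*(R)\le\frac{12e^\rho}{\rho}\,\Gamma.\tag{5}$$

*In particular, $\Gamma/10\le E^*(R)\le35\Gamma$ for $R\le\ln2$. The same bounds hold for $E^{\rm s}(R)$ with $\Gamma^{\rm s}$ in place of $\Gamma$.*

The upper bound is proved next, and the lower bound in Appendix A.

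### B. Three schemes

Take any $\gamma$ with $v(\mathcal H(\gamma))\ge1$. Divide $\mathcal H(\gamma)$ into three types:

- Type A: $\kappa_i=c_i$.
- Type D: $\kappa_i<c_i$ and $\beta_i=c_i/\Lambda(y_i)$.
- Type P: all others. For these, $\kappa_i<c_i$ and $\beta_i=(c_i+w_i)/L$.

The inequality $\kappa_i<c_i$ forces $\ln(1+x_i)>1$. For type D it also forces $\ln(1+y_i)>1$.

Except for the pulses in the third scheme, RNs work in long blocks and wake a bounded number of times per codeword. Those wake-ups cost nothing per nat in the limit. Since $E^*$ is an infimum, we may also treat each link as operating at its capacity.

*Single relay.* Suppose that some RN $i$ has type D, and let it decode and forward alone. Run the first hop at $r=\max\{\rho,\ln(1+x_i)\}$ nats per slot. The symbol energy is $\gamma(e^r-1)/x_i\le e^\rho\gamma$, and the circuit energy per nat is $c_i/r\le\alpha_i\le\gamma$. Treat the second hop in the same way, using $y_i$ and $\beta_i$. Each nat takes at most $2/\rho\le1/R$ slots and costs at most $2(e^\rho/\rho+1)\gamma\le12e^\rho\gamma/\rho$.

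If no RN has type D, one of the other two types has total value at least $1/2$. Let $\mathcal C$ be a minimal subset of that type with $v(\mathcal C)\ge1/2$. Since every $v_i\le1$, minimality gives $v(\mathcal C)\le1$. Thus

$$v(\mathcal C)\ge\tfrac12,\qquad \kappa(\mathcal C)\le\gamma.\tag{6}$$

*Amplify-and-forward.* Suppose that $\mathcal C$ has type A, or that it has type P and $L<6$. In both cases $c(\mathcal C)\le6\gamma$. We use bursty amplify-and-forward [4], [5].

The source uses symbol energy $\sigma\gamma$, where $\sigma\ge1$. RN $i\in\mathcal C$ multiplies its observation by $\xi_i\propto\overline{g_ih_i}/(1+\sigma x_i+\sigma y_i)$, scaled so that $\sum_i|\xi_i|^2(1+\sigma x_i)=\sigma\gamma$. These are the standard optimal weights under a sum power constraint. The end-to-end signal-to-noise ratio is

$$\frac{\sigma\gamma\,|\sum_i\xi_ig_ih_i|^2}{1+\sum_i|\xi_i|^2b_i}=\sum_{i\in\mathcal C}\frac{\sigma^2x_iy_i}{1+\sigma x_i+\sigma y_i}\ge\frac\sigma3\sum_{i\in\mathcal C}\min\{x_i,y_i,x_iy_i\}.\tag{7}$$

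With $\sigma=6(e^\rho-1)$, two slots carry $\rho$ nats at energy $2\sigma\gamma+2c(\mathcal C)\le12e^\rho\gamma$. The rate is $\rho/2\ge R$, as required.

*Pulse beamforming.* Finally, suppose that $\mathcal C$ has type P and $L\ge6$.

For $j\ge0$, group the RNs of $\mathcal C$ with $2^j\le\ln(1+x_i)<2^{j+1}$. The source sends the whole message to each group in turn, at symbol energy $\gamma$ and $2^j$ nats per slot, while the other groups sleep. Per nat, this takes at most $2$ slots, source energy $2\gamma$ and circuit energy $2\alpha(\mathcal C)\le2\gamma$.

The RNs then use pulse-position modulation, as in [12], with $J=\lceil1/R\rceil\ge100$ positions. They wake only for the pulse and beamform it to received energy $3\ln J$. This needs transmitted energy $3\gamma\ln J/y(\mathcal C)\le6\gamma\ln J$.

The destination picks the position with the largest real part. By the union bound, it errs with probability at most $\frac12Je^{-(3/2)\ln J}\le0.05$. By Fano's inequality, the resulting discrete channel has capacity at least

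$$0.95\ln J-0.2\ \ge\ 0.9\ln J\ \ge\ 2L/3\ \ge\ 4$$

nats per pulse, where we used $\ln J\ge L-\ln4$. An outer code achieves this rate. Per nat, the pulses cost at most $7\gamma$ to transmit and at most $\frac32\beta(\mathcal C)\le\frac32\gamma$ in circuits and wake-ups. In total, each nat costs less than $13\gamma$ and takes at most $2+J/4\le1/R$ slots.

This proves the upper bound in (5). For $\Gamma^{\rm s}$ there is no type P, and the first two schemes are scheduled. ∎

### C. Threshold algorithm

The proof yields the following algorithm. Each bisection step takes $O(M)$ operations.

Algorithm 1: **T**hreshold **S**election

```
Bisect on γ in [1/a(M), max{1/a_1, 1/b_1, c_1}] to solve (3),
    keeping an upper endpoint γ with v(H(γ)) ≥ 1;
if H(γ) contains an RN of type D then
    use that RN alone;
else
    choose C of type A or P as in (6);
    if C has type P and L ≥ 6 then use pulse beamforming;
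    else use amplify-and-forward;
end
```

### D. High rates

The upper constant in (5) grows with $R$. This dependence disappears if a constant factor of rate is given up.

**Proposition 2.** *For every network and every $R>0$, time sharing among the three schemes achieves rate $R/30$ with energy at most $350E^*(R)$ per nat.*

The proof is in Appendix B.

## IV. Slow Mode Transition

We now follow the slow transition model of [3]. A set $\mathcal A$ is chosen once and stays awake, while the gains change from frame to frame. Rate $R\le\ln2$ is required in every frame. Frames are long, the gains are known in each frame, and any code may be used within a frame. We assume $M\ge2$ and independent Rayleigh fading: the $2M$ power gains are independent exponential variables with means $\bar a_i,\bar b_i$.

### A. Problem analysis

Let $E^*_{\mathcal A}$ and $\Gamma_{\mathcal A}$ denote $E^*(R)$ and $\Gamma$ for the subnetwork $\mathcal A$ with $c_i=w_i=0$. Thus $\Gamma_{\mathcal A}$ is the least $\gamma$ with $\sum_{i\in\mathcal A}v_i(\gamma)\ge1$. We want to minimize the average power

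$$\Pi(\mathcal A)=c(\mathcal A)+R\,\mathbb E[E^*_{\mathcal A}].$$

By Proposition 1, $\Gamma_{\mathcal A}/10\le E^*_{\mathcal A}\le35\Gamma_{\mathcal A}$ in every frame. For a single RN the expectation is infinite, because $\Gamma_{\{i\}}\ge1/a_i$.

Let $\bar v_i$ and $\bar\Gamma_{\mathcal A}$ be computed from the mean gains. For $|\mathcal A|\ge2$, define

$$\gamma_1=\bar\Gamma_{\mathcal A},\qquad\gamma_2=\max_{i\in\mathcal A}\bar\Gamma_{\mathcal A\setminus i},\qquad\Psi(\mathcal A)=\gamma_1\Big(1+\ln\frac{\gamma_2}{\gamma_1}\Big).\tag{8}$$

**Proposition 3.** *Under independent Rayleigh fading, every $\mathcal A$ with $|\mathcal A|\ge2$ satisfies*

$$\Psi(\mathcal A)/10\le\mathbb E\,\Gamma_{\mathcal A}\le64\Psi(\mathcal A).$$

The proof is in Appendix C.

The heuristic of [3] replaces the gains by their means and requires two active RNs. Proposition 3 identifies the correction that this idea needs when all codes are allowed. It is the logarithm of the loss caused by deleting the most important RN.

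### B. Approximation algorithm

For each power of two $\gamma$ between $\bar\Gamma_{\mathcal M}$ and $2\max_i\bar\Gamma_{\{i\}}$, form the following candidates whenever they exist:

1. a set $\mathcal B$ with $\sum_{j\in\mathcal B}\min\{\bar v_j(\gamma),1/2\}\ge1$;
2. for each $i$, a set $\{i\}\cup\mathcal B$ with $i\notin\mathcal B$ and $\sum_{j\in\mathcal B}\bar v_j(\gamma)\ge1$.

In each case, choose $\mathcal B$ with $c(\mathcal B)$ at most twice the minimum possible. This is a minimum knapsack problem, for which a polynomial-time 2-approximation is known [13]. Output the candidate with the least $c(\mathcal A)+R\Psi(\mathcal A)$, evaluated to constant relative accuracy.

**Proposition 4.** *Under independent Rayleigh fading and $R\le\ln2$, this algorithm runs in polynomial time on rational inputs. Its output minimizes $\Pi$ within a universal constant factor.*

The proof is also in Appendix C.

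## V. Performance Evaluation

The comparisons in this section are analytic. We assume fixed gains and $R\le\ln2$.

### A. The gain from cooperation

Consider $M$ identical RNs with parameters $a,b,c$ and $c\min\{a,b\}\le1$. For $\gamma\le1/\min\{a,b\}$, the scheduled effective cost equals $c$. Condition (3) then reads $Mv\ge1$ and $\gamma v\ge c$. Its least solution lies in this range and equals

$$\Gamma^{\rm s}=\max\Big\{\frac1{Ma},\ \frac1{Mb},\ \frac1{\sqrt{Mab}},\ \sqrt{\frac ca},\ \sqrt{\frac cb},\ \Big(\frac c{ab}\Big)^{1/3}\Big\}.$$

For $a=b$ and $M\ge(ac)^{-2/3}$, the scheduled minimum energy is therefore of order $(c/a^2)^{1/3}$. It is attained with on the order of $(ac)^{-2/3}$ awake RNs.

In the protocol of [3], an RN decodes the whole message from the source signal, so the source spends at least $1/a$ per nat. For $c=1/(aM^2)$ and $b\ge Ma$, we have $\Gamma^{\rm s}=1/(Ma)$. That protocol then uses at least $M/35$ times the minimum energy, whichever RNs it selects.

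### B. The effect of the transition cost

**Proposition 5.** *Let $R\le\ln2$ and $\tau\ge0$. Put $\lambda=\max\{1,L/(1+\tau)\}$, and let $\mu\ge1$ solve $\mu\Lambda(\mu)=\lambda$. Over all networks with $w_i\ge\tau c_i$ for every $i$,*

$$\frac{\mu}{350}\le\sup\frac{E^{\rm s}(R)}{E^*(R)}\le350\mu.$$

*Proof:* By Proposition 1, it suffices to show that $\sup\Gamma^{\rm s}/\Gamma=\mu$.

For the upper bound, we show that $\mathcal H(\gamma)\subseteq\mathcal H^{\rm s}(\mu\gamma)$. Let $i\in\mathcal H(\gamma)$. If $\beta_i=c_i/\Lambda(y_i)$, then already $i\in\mathcal H^{\rm s}(\gamma)$. Otherwise $c_i\le\lambda\gamma v_i(\gamma)$. Put $z=\mu v_i(\gamma)\le\mu$.

- If $z\le1$, then $\lambda\le\mu^2$ and (4) give $c_i\le\mu\gamma z\le\mu\gamma\,v_i(\mu\gamma)$.
- If $z>1$, then $v_i(\mu\gamma)=1$ and $\mu x_i,\mu y_i\ge z$. Since $z/\Lambda(z)$ is increasing, the scheduled effective cost at $\mu\gamma$ is at most $c_i/\Lambda(z)\le\lambda\gamma/\Lambda(\mu)=\mu\gamma$.

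For the lower bound, take one RN with $c=\lambda$, $w=\tau c$, $b=1$ and $a=e^{\lambda}$. Then $\Gamma=1$. On the other hand, $\Gamma^{\rm s}\Lambda(\Gamma^{\rm s})\ge\lambda$, so $\Gamma^{\rm s}\ge\mu$. ∎

The largest gain is thus of order $\lambda/\ln(1+\lambda)$. If a wake-up lasts at least $\ln(4/R)$ slots, a schedule fixed in advance is within a constant factor of every adaptive policy, however many RNs there are. With free wake-ups, the largest gain grows as $\ln(1/R)/\ln\ln(1/R)$ when $R\to0$.

## VI. Conclusion

For rates up to one bit per channel use, we have determined the minimum energy of a two-hop relay network with sleep modes within a universal constant factor. The lower bound covers all codes and all signal-dependent sleep policies, and a threshold rule with three schemes matches it. The result also leads to a constant-factor choice of a fixed active set under independent Rayleigh fading. The constants are large and have not been optimized. For unbounded rates, we have not obtained a universal energy factor without a loss in rate.

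## Appendix A
## Proof of the Lower Bound in Proposition 1

We use the cut-set argument with a random cut. As in [5], the RNs on the destination side help to predict the beamformed signal. For unequal gains, we predict by inverse-probability weighting [14]. Output entropies are bounded through reference densities, as in [15]. The information carried by mode changes is controlled by a single binary process for the whole network.

### 1. A random cut

Fix a code, a number $\gamma>0$ and a set $\mathcal B\subseteq\mathcal M$. Let $u_i=\min\{1,y_i\}$. Form $\mathcal T\subseteq\mathcal B$ by including each $i\in\mathcal B$ independently with probability $u_i$. The set $\mathcal T$ is used only in the analysis and is independent of all signals.

Let $\mathcal F_t$ be generated by $Q$, $Y^t$ and $(Y_i^t)_{i\in\mathcal T}$. Put

$$p_t=\frac{\mathbb E[|X_t|^2\mid\mathcal F_{t-1}]}\gamma,\qquad e_t=\frac{\sum_i|X_{i,t}|^2}\gamma,$$

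$$A_t=\sum_{i\in\mathcal T}x_iS_{i,t},\qquad G_t=\max\Big\{1,\sum_{i\notin\mathcal B}y_iS_{i,t}\Big\}.$$

**Lemma 1.** *Let $N_t\in\{0,1\}$ be any function of the modes up to slot $t$. Then*

$$I(W;Y^n\mid Q)\le\sum_t\mathbb E\ln(1+A_tp_t)+H(N^n\mid Q)+\sum_t\mathbb E\phi_t,\tag{9}$$

*where the expectations include $\mathcal T$, and*

$$\phi_t=\begin{cases}G_te_t,&N_t=0,\\ \frac12+2\ln G_t+e_t,&N_t=1.\end{cases}$$

*Proof:* First fix $\mathcal T$ and reveal the observations of its RNs to the destination. The modes and inputs of these RNs in slot $t$ are $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the two hops form a product channel with fresh noise. The chain rule therefore gives

$$I(W;Y^n\mid Q)\le\sum_t\Big[I\big(X_t;(Y_{i,t})_{i\in\mathcal T}\mid\mathcal F_{t-1}\big)+h(Y_t\mid\mathcal F_{t-1})-\ln(\pi e)\Big].$$

The first term is at most $\mathbb E\ln(1+A_tp_t)$, by the capacity formula for a Gaussian channel with one input and several outputs.

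For the second term, put

$$V_t=Y_t-\sum_{i\in\mathcal T}\frac{h_iX_{i,t}}{u_i}.$$

Both $Y_t-V_t$ and $V^{t-1}$ are $\mathcal F_{t-1}$-measurable. Hence

$$\sum_th(Y_t\mid\mathcal F_{t-1})\le h(V^n\mid Q)\le H(N^n\mid Q)+\sum_t\mathbb E\big[-\ln f_{N_t}(V_t)\big]$$

for any probability densities $f_0,f_1$ on $\mathbb C$. We choose

$$f_0(z)=\frac{e^{-|z|^2}}{\pi},\qquad f_1(z)=\frac1{\pi(1+|z|^2)^2}.$$

Now condition on all modes and inputs up to slot $t$, and average over $\mathcal T$ and $Z_t$. For $i\in\mathcal B$, the coefficient of $h_iX_{i,t}$ in $V_t$ is $1-\mathbf 1\{i\in\mathcal T\}/u_i$. These coefficients are independent, with mean zero and variance $1/u_i-1$. The conditional mean of $|V_t|^2$ is therefore

$$1+\sum_{i\in\mathcal B}b_i\Big(\frac1{u_i}-1\Big)|X_{i,t}|^2+\Big|\sum_{i\notin\mathcal B}h_iX_{i,t}\Big|^2\le1+G_te_t.$$

Here we used $y_i(1/u_i-1)\le1$, and the Cauchy–Schwarz inequality over the awake RNs outside $\mathcal B$.

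If $N_t=0$, then $-\ln f_0(V_t)-\ln(\pi e)=|V_t|^2-1$, whose conditional mean is at most $G_te_t$. If $N_t=1$, then $-\ln f_1(V_t)-\ln(\pi e)=2\ln(1+|V_t|^2)-1$. By Jensen's inequality, its conditional mean is at most

$$2\ln(2+G_te_t)-1\le2\ln G_t+2\ln2-1+e_t\le\phi_t.\qquad∎$$

### 2. Choice of the cut

Fix $\gamma<\Gamma$ and write $\mathcal H=\mathcal H(\gamma)$, so that $v(\mathcal H)<1$. We divide the RNs into four classes.

Let $\mathcal H_1=\{i\in\mathcal H:x_i\le1\}$ and $\mathcal H_2=\mathcal H\setminus\mathcal H_1$. On $\mathcal H_1$ we have $v_i=u_ix_i$. On $\mathcal H_2$ we have $v_i=u_i<1$, so $v_i=y_i$. Thus

$$\sum_{i\in\mathcal H_1}u_ix_i<1,\qquad y(\mathcal H_2)<1.\tag{10}$$

Every other RN has $\gamma v_i<\kappa_i$. We use the inequality $\ln(1+z)\le\min\{1,z\}\Lambda(z)$.

Let $\mathcal K_1=\{i\notin\mathcal H:\alpha_i\ge\beta_i\}$. For these RNs, $\gamma v_i<\alpha_i$ gives

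$$u_i\ln(1+x_i)\le c_i/\gamma.\tag{11}$$

Let $\mathcal K_2=\{i\notin\mathcal H:\alpha_i<\beta_i\}$. For these RNs $\alpha_i<c_i$, so $x_i>1$ and $v_i=u_i$. Then $\gamma u_i<\beta_i$ gives

$$u_i\le\frac{c_i}\gamma,\qquad\ln(1+y_i)\le\frac{c_i}\gamma,\qquad u_iL\le\frac{c_i+w_i}\gamma.\tag{12}$$

We apply Lemma 1 with $\mathcal B=\mathcal H_1\cup\mathcal K_1$.

### 3. The first hop

Let $A'=x(\mathcal T\cap\mathcal H_1)$ and $A''_t=\sum_{i\in\mathcal T\cap\mathcal K_1}x_iS_{i,t}$. Since $1+A_tp_t\le(1+A''_t)\big(1+(1+A')p_t\big)$,

$$\ln(1+A_tp_t)\le(1+A')p_t+\sum_{i\in\mathcal T\cap\mathcal K_1}S_{i,t}\ln(1+x_i).$$

For every fixed $\mathcal T$, the mean of $p_t$ is $\mathbb E|X_t|^2/\gamma$. Averaging over $\mathcal T$ and using (10) and (11) gives

$$\mathbb E\ln(1+A_tp_t)\le\frac1\gamma\,\mathbb E\Big[2|X_t|^2+\sum_{i\in\mathcal K_1}c_iS_{i,t}\Big].\tag{13}$$

### 4. The second hop

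Let $U_t=\sum_{i\in\mathcal K_2}u_iS_{i,t}$ and $N_0=0$. Define

$$N_t=\begin{cases}1,&U_t\ge1,\\0,&U_t\le1/2,\\N_{t-1},&\text{otherwise.}\end{cases}$$

By (10), $G_t\le1+\sum_{i\in\mathcal K_2}y_iS_{i,t}$.

If $N_t=0$, then $U_t<1$. Every awake RN of $\mathcal K_2$ then has $y_i=u_i$, so $G_t\le2$.

If $N_t=1$, then $U_t>1/2$. By (12), both $U_t$ and $\ln G_t$ are at most $\sum_{i\in\mathcal K_2}c_iS_{i,t}/\gamma$.

In both cases,

$$\phi_t\le2e_t+\frac3\gamma\sum_{i\in\mathcal K_2}c_iS_{i,t}.\tag{14}$$

### 5. Information in the mode changes

Let $D$ be the number of slots with $N_t\ne N_{t-1}$, and let $D_i$ be the number of wake-ups of RN $i$. Each change of $N_t$ from 0 to 1 completes a rise of $U_t$ from at most $1/2$ to at least $1$. These rises occupy disjoint time intervals, and at least half of all changes are from 0 to 1. Therefore

$$D\le4\sum_t(U_t-U_{t-1})^+\le4\sum_{i\in\mathcal K_2}u_iD_i\le\frac4{\gamma L}\sum_i(c_i+w_i)D_i.$$

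Each wake-up costs $w_i$ and begins an awake slot that costs $c_i$. Hence $\mathbb ED\le4\mathcal E/(\gamma L)$.

The sequence $N^n$ is determined by its change indicators. A binary variable with mean $p$ has entropy at most $pL+\ln(1+e^{-L})$. Since $e^{-L}\le R/4$,

$$H(N^n\mid Q)\le L\,\mathbb ED+ne^{-L}\le\frac{4\mathcal E}\gamma+\frac{nR}4.\tag{15}$$

Summed over $t$, the bounds (13) and (14) contribute at most $3\mathcal E/\gamma$ together. Fano's inequality and (9) now give

$$nR(1-o(1))\le\frac{7\mathcal E}\gamma+\frac{nR}4.$$

Thus $E^*(R)\ge3\gamma/28\ge\gamma/10$. Letting $\gamma\uparrow\Gamma$ proves the bound.

For scheduled codes, repeat the proof with $\gamma<\Gamma^{\rm s}$. The last inequality in (12) is no longer available, but it was used only for (15). Now $N^n$ is a function of $Q$, so $H(N^n\mid Q)=0$. ∎

## Appendix B
## Proof of Proposition 2

If $R\le6$, let $R'=\min\{R,1/2\}\ge R/12$. By Proposition 1, one of the schemes achieves rate $R'$ with energy at most $350E^*(R')\le350E^*(R)$ per nat.

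Let $R>6$. Take $\gamma$ slightly larger than $RE^*(R)$, and take reliable codes with $\mathcal E\le n\gamma$. Put $\tilde v_i=\min\{x_i,y_i,x_iy_i\}$, and let $\mathcal A_t$ be the awake set in slot $t$.

Apply Lemma 1 with $\mathcal B=\{i:x_i\le\max\{1,y_i\}\}$ and $N_t\equiv1$. On $\mathcal B$ we have $u_ix_i=\tilde v_i$, and outside $\mathcal B$ we have $y_i=\tilde v_i$. Hence the mean of $A_t$ over $\mathcal T$ is at most $\tilde v(\mathcal A_t)$, and $G_t\le1+\tilde v(\mathcal A_t)$. Using $\ln(1+A_tp_t)\le\ln(1+A_t)+p_t$, Jensen's inequality and $\sum_t\mathbb E(p_t+e_t)\le n$, we obtain

$$R-o(1)\le3m+\frac32,\qquad\text{where}\quad m=\frac1n\sum_t\mathbb E\ln\big(1+\tilde v(\mathcal A_t)\big).$$

Now time-share amplify-and-forward with $\sigma=1$, giving each set $\mathcal C$ the fraction $\frac1n\sum_t\Pr\{\mathcal A_t=\mathcal C\}$ of the time. The average transmit power is at most $\gamma$, and so is the average circuit power. By (7), for large $n$ the rate is at least

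$$\frac{m-\ln3}{2}\ge\frac R6-0.8\ge\frac R{30}.$$

The energy per nat is at most $60\gamma/R$, which is below $350E^*(R)$. ∎

## Appendix C
## Proofs of Propositions 3 and 4

Call $\sum_{i\in\mathcal B}\bar v_i(s)$ the *weight* of $\mathcal B$ at $s$.

**Lemma 2.** *Let $s_1\le s_2$. If $\mathcal A$ contains disjoint sets $\mathcal B_1,\mathcal B_2$ with weights at least $1/4$ at $s_1,s_2$ respectively, then*

$$\mathbb E\,\Gamma_{\mathcal A}\le32s_1\big(2+\ln(s_2/s_1)\big).$$

*Proof:* Fix $s>0$. Call $i\in\mathcal B_j$ *good* if $a_i/\bar a_i$ and $b_i/\bar b_i$ are both at least $8s_j/s$. It fails to be good with probability at most $16s_j/s$. By (4), a good RN has $v_i(s)\ge\min\{1,8\bar v_i(s_j)\}$. So if the good RNs hold at least half the weight of $\mathcal B_j$, then $\Gamma_{\mathcal A}\le s$.

By Markov's inequality, they fail to do so with probability at most $32s_j/s$. The two sets are independent, so

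$$\Pr\{\Gamma_{\mathcal A}>s\}\le\min\{1,32s_1/s\}\,\min\{1,32s_2/s\}.$$

Integrating over $s$ proves the lemma. ∎

We also use a simple splitting fact. Numbers in $[0,1/2]$ with sum at least $1$ can be divided into two groups, each with sum at least $1/4$. To do so, fill the first group until it reaches $1/4$.

*Proof of Proposition 3:* If every $\bar v_i(\gamma_1)\le1/2$, split $\mathcal A$ and apply Lemma 2 with $s_1=s_2=\gamma_1$. Otherwise take $i$ with $\bar v_i(\gamma_1)>1/2$, and apply the lemma to $\{i\}$ and $\mathcal A\setminus i$ with $s_1=\gamma_1$ and $s_2=\gamma_2$. Both cases give the upper bound.

For the lower bound, let $\mathcal B$ be any nonempty set. Its weight at $\bar\Gamma_{\mathcal B}$ is exactly $1$. By the minimality of $\bar\Gamma_{\mathcal B}$,

$$\min\{\bar a_i,\bar b_i\}\,\bar\Gamma_{\mathcal B}\le1\qquad(i\in\mathcal B).\tag{16}$$

It follows from (1) that the weight of $\mathcal B$ at any $s\le\bar\Gamma_{\mathcal B}/4$ is at most $1/4$. Independence and concavity give $\mathbb Ev_i(s)\le\bar v_i(s)$. By Markov's inequality,

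$$\Pr\Big\{\sum_{i\in\mathcal B}v_i(s)<\frac12\Big\}\ge\frac12\qquad(s\le\bar\Gamma_{\mathcal B}/4).\tag{17}$$

In particular, $\Pr\{\Gamma_{\mathcal A}>s\}\ge1/2$ for $s\le\gamma_1/4$.

Now let $i$ attain the maximum in (8), and let $\gamma_1/4\le s\le\gamma_2/4$. By (16), one gain of RN $i$ is exponential with mean at most $1/\gamma_1$. Therefore

$$\Pr\{v_i(s)<1/2\}\ge1-e^{-\gamma_1/(2s)}\ge\frac{\gamma_1}{5s}.$$

This event is independent of the event in (17) for $\mathcal B=\mathcal A\setminus i$. Hence $\Pr\{\Gamma_{\mathcal A}>s\}\ge\gamma_1/(10s)$. Integration gives

$$\mathbb E\,\Gamma_{\mathcal A}\ge\frac{\gamma_1}8+\frac{\gamma_1}{10}\ln\frac{\gamma_2}{\gamma_1}\ge\frac{\Psi(\mathcal A)}{10}.\qquad∎$$

*Proof of Proposition 4:* The number of grid points is polynomial in the input length, and so is the running time. Let $\mathcal O$ minimize $\Pi$. Then $|\mathcal O|\ge2$, and we let $\gamma_1,\gamma_2$ be its parameters in (8).

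Suppose first that $\bar v_i(\gamma_1)\le1/2$ for all $i\in\mathcal O$. At the grid point $\gamma\in[\gamma_1,2\gamma_1)$, the set $\mathcal O$ is feasible for the first knapsack problem. The resulting candidate splits into two sets of weight at least $1/4$ at $\gamma$.

Otherwise, take $i\in\mathcal O$ with $\bar v_i(\gamma_1)>1/2$. At the grid point $\gamma\in[\gamma_2,2\gamma_2)$, the set $\mathcal O\setminus i$ is feasible for the second knapsack problem. The resulting candidate satisfies the hypothesis of Lemma 2 with $s_1=\gamma_1$ and $s_2=\gamma$.

In both cases, Lemma 2 shows that some candidate $\mathcal A$ has $c(\mathcal A)\le2c(\mathcal O)$ and $\mathbb E\,\Gamma_{\mathcal A}\le128\Psi(\mathcal O)$. By Proposition 3, $\Psi(\mathcal A)\le1280\Psi(\mathcal O)$. Every candidate has at least two RNs. On such sets, Propositions 1 and 3 show that $c+R\Psi$ and $\Pi$ agree within universal constant factors. The output is therefore within a universal constant factor of $\Pi(\mathcal O)$. ∎
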